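# Latent Cardinalities in Parsimonious Classification Models: An Exact Bound for All but Finitely Many Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Nielsen and Jensen showed that parsimonious hierarchical naive Bayes models are regular. This bounds the cardinality of a latent variable in terms of the cardinalities of its neighbors. We give a stronger bound and prove its converse for all but finitely many lists of neighbor cardinalities: a cardinality of at least two occurs in some parsimonious model if and only if it satisfies the bound. With the same finite set of possible exceptions, we determine the largest number of parameters of a parsimonious model over given observed variables. We also show that deciding whether a cardinality can occur is coNP-complete when the numbers are written in binary.

**Keywords:** Hierarchical naive Bayes models, latent tree models, parsimony, regularity, nonnegative tensor rank.

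## 1 Introduction

An algorithm that learns a tree with latent variables must decide how many states each of them may have. It need not consider cardinalities that occur only in models that could be written with fewer parameters. One would therefore like to know exactly which cardinalities remain.

Several partial answers are available. It is shown in [13] for hierarchical naive Bayes (HNB) models, and in [12] for hierarchical latent class models, that parsimony implies a local inequality called regularity. The method of [11] removes certain adjacent latent variables that attain this inequality. The survey [14] points out that no necessary and sufficient condition for parsimony is known, and hence that the quality of the regularity bound is unknown. For a fixed star structure the bound cannot be improved. This was proved in [8] for equal prime-power cardinalities and in [10] in general. For tree tensor networks without sign constraints, [6] characterizes the minimal dimensions, again on a fixed tree. Parsimony is more demanding, because a model must compete against all trees.

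This paper determines what regularity should be replaced by. We prove a stronger inequality for every parsimonious HNB model. Our main result is that, outside a finite set of lists of neighbor cardinalities, every value allowed by the inequality occurs. There is no other assumption on the number of neighbors or on their relative sizes.

Section 2 gives the definitions and states the theorems. Section 3 develops two tools for showing that a model is parsimonious. Section 4 contains examples, and Section 5 lists what remains open. The longer proofs are in the appendix.

## 2 HNB models

An *HNB model* is a Bayesian network on a rooted tree. The root (the class variable) and the leaves (the feature variables) are observed, and the other nodes are latent. Every variable $Z$ has a finite number $|Z|\ge2$ of states.

### 2.1 Parsimonious HNB models

An HNB model is *parsimonious* if no HNB model with the same class and feature variables represents the same observed distribution with fewer free parameters. We define the *size* of a model to be its number of free parameters plus one. It equals

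$$|\mathrm{root}|+\sum_{v\ne \mathrm{root}}|\mathrm{parent}(v)|\,(|v|-1)=\sum_{\text{edges }uv}|u||v|-\sum_v(\deg v-1)|v|,$$

so it does not depend on the choice of root.

A *format* is a list $n_1\ge\dots\ge n_k\ge2$ with $k\ge2$. Write $N=n_1\cdots n_k$. Theorem 1 of [13] says that, in a parsimonious model, a latent variable $Z$ whose neighbors have this format satisfies

$$|Z|\le N/n_1. \tag{1}$$

The inequality is strict if $k=2$ and one of the neighbors is latent.

### 2.2 Cardinalities in parsimonious HNB models

For $B\subseteq\{1,\dots,k\}$, let $N_B=\prod_{i\in B}n_i$ and $\sigma_B=\sum_{i\in B}(n_i-1)$. Let $h_B=N_B\sigma_B$ if $B$ has at least two elements, and $h_B=0$ otherwise. A *split* $A|B$ is a partition of $\{1,\dots,k\}$ into two nonempty sets. Define

$$s=1+\sum_{i=1}^k(n_i-1),\qquad U=N+\min_{A|B}\,(h_A+h_B).$$

**Theorem 1** *In a parsimonious HNB model, a latent variable $Z$ whose neighbors have format $n_1,\dots,n_k$ satisfies*

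$$|Z|\le U/s. \tag{2}$$

The split that separates variable 1 from the rest gives $U\le sN/n_1$, with strict inequality when $k=2$. So (2) implies regularity. The next theorem is the converse.

**Theorem 2** *There is an absolute constant $N_0$ with the following property. Suppose that $N\ge N_0$, or $k\le3$, or $n_1^2\ge N$. Then for every integer $r$ with $2\le r\le U/s$, some parsimonious HNB model has a latent variable with $r$ states whose neighbors have format $n_1,\dots,n_k$. Any of the neighbors can be prescribed as the parent, and all parameters can be taken positive.*

Only finitely many formats have $N<N_0$. The quantity $U$ also answers a global question, which makes the finiteness of the search space in [13] quantitative.

**Theorem 3** *A parsimonious HNB model whose observed variables, including the class variable, have format $n_1,\dots,n_k$ has at most $U-1$ free parameters. Under the hypothesis of Theorem 2, some such model has exactly $U-1$.*

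Unlike (1), inequality (2) involves a minimization. Unless P = NP, no exact criterion can be evaluated in polynomial time.

**Theorem 4** *Given a format and an integer $r\ge2$ in binary, it is coNP-complete to decide whether some parsimonious HNB model has a latent variable with $r$ states and neighbors of that format.*

## 3 Constructing parsimonious HNB models

Theorems 2 and 3 rest on the following statement about distributions on $\mathcal X=\prod_i\{0,\dots,n_i-1\}$.

**Proposition 1** *Assume the hypothesis of Theorem 2 on the format, and let $2\le r\le\lceil U/s\rceil$. There is a mixture of $r$ product distributions on $\mathcal X$, with positive parameters, such that every HNB model representing it has size at least $\min(rs,U)$.*

### 3.1 Eliminating model structures

A *table* is a nonnegative function on $\mathcal X$. Let $\pi$ be a partition of $\{1,\dots,k\}$. A *$\pi$-product* is a table of the form $\prod_{B\in\pi}f_B(x_B)$ with all $f_B\ge0$. Let $r_\pi=r_\pi(p)$ be the least number of $\pi$-products that sum to the table $p$. We write $\pi_0$ for the partition into singletons. Put

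$$s_\pi=1+\sum_{B\in\pi}(N_B-1),\qquad h_\pi=\sum_{B\in\pi}h_B.$$

Fix $r$. Call $\pi$ *light* if it has at least three blocks, and every block satisfies $N_B\le\sqrt N$ and $N_B<r$. Say that $p$ *defeats* $\pi$ if

$$r_\pi s_\pi+h_\pi\ge\min(rs,U).$$

This holds if $r_\pi s_\pi\ge rs$, and in particular if $r_\pi\ge r$. It also holds if $r_\pi\ge N/N_B$ for some block $B$. Indeed, with $A$ the complement of $B$, we have $s_\pi\ge N_B+\sigma_A$, and hence $r_\pi s_\pi+h_\pi\ge N+h_A+h_B$.

**Lemma 1** *If a table $p$ with $r_{\pi_0}(p)\le r$ defeats all light partitions, then the conclusion of Proposition 1 holds for $r$.*

**Proof:** The set of tables with $r_\pi\le q$ is closed, because the terms of a decomposition are bounded by their sum. So we may write $p$ as a sum of $r$ products and perturb their factors slightly without decreasing any $r_\pi$. We choose positive factors such that:

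(a) for every split $A|B$, the matrix $p(x_A,x_B)$ has rank $\min(r,N_A,N_B)$;

(b) conditioning on one variable never splits the others into two nonempty independent sets.

Each requirement holds outside the zero set of a polynomial in the factors. Suitable point masses show that these polynomials are nonzero. Finally, normalize $p$.

Consider an HNB model representing $p$. By (b), its class variable has one child, so the observed variables are exactly the leaves of the undirected tree. Each endpoint of an edge has at least as many states as the rank in (a) for the split defined by that edge.

Root the tree anywhere. For a non-root node $v$, let $B(v)$ be the set of observed variables in its subtree, and let $m_v=\min(r,N_{B(v)})$. Call $v$ *low* if $N/N_{B(v)}\ge m_v$. A low node has at least $m_v$ states, and its descendants are low.

We claim that the proper descendants of a low latent node $v$ carry at least $m_v\sigma_{B(v)}$ parameters. An observed child $i$ carries at least $m_v(n_i-1)$. By induction, a latent child $w$ and its descendants carry at least

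$$m_v(m_w-1)+m_w\sigma_{B(w)}\ge m_v\sigma_{B(w)}.$$

The inequality holds because either $m_w=r\ge m_v$ or $m_w-1=N_{B(w)}-1\ge\sigma_{B(w)}$. Summing over the children proves the claim.

Suppose some edge has $N_A,N_B\ge r$, and apply the claim on each side whose endpoint is latent. If both endpoints are latent, the size is at least $r^2+r(s-1)\ge rs$. If exactly one is an observed variable $i$, it is at least $n_ir+r(s-n_i)=rs$. If both are observed, it is $N=U$.

Otherwise, direct every edge toward the side with more observed configurations, breaking ties arbitrarily. Root the tree at a sink $v$. Each branch $B$ at $v$ has $N_B\le\sqrt N$ and $N_B<r$. By the claim, the size is at least

$$|v|\Bigl(1+\sum_B(N_B-1)\Bigr)+\sum_Bh_B.$$

If $v$ is observed, this is $N+h_B\ge U$. If $v$ has two branches, both have $\sqrt N$ configurations and $|v|\ge\sqrt N$, so the size is again at least $U$. In the remaining case the branches form a light partition $\pi$, and $|v|\ge r_\pi$. Since $p$ defeats $\pi$, the lemma follows. Q.E.D.

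### 3.2 Forcing cardinalities

We need one table for which many of the numbers $r_\pi$ are large at the same time. We use an ordered version of the fooling set method (see [4]). It is related to the arguments with codes and strong modes in [8, 9, 10].

A *$B$-line* is a set of $N_B$ points that agree outside $B$. The *$\pi$-ball* of $x$ is the union of the $B$-lines through $x$ for $B\in\pi$. It has $s_\pi$ points. For a fixed $B\in\pi$, the *side* of $x$ is its $\pi$-ball minus its $B$-line.

In a list of points, an entry is a *witness* for $(\pi,B)$ if no earlier entry is in its side. It is *$\pi$-fresh* if no earlier entry is in its $\pi$-ball. The *table of a list* $x^1,x^2,\dots$ of distinct points has $p(x^t)=N^{-3^t}$ and is zero elsewhere.

**Lemma 2** *For the table of a list and any $B\in\pi$, the number $r_\pi$ is at least the number of $B$-lines containing a witness for $(\pi,B)$. In particular, it is at least the number of $\pi$-fresh entries.*

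**Proof:** Choose one witness on each such line, and suppose that $p$ is a sum of fewer $\pi$-products. Then some term $f$ is at least $p/N$ at two chosen witnesses $x=x^a$ and $y=x^t$, with $a<t$. They differ in some block $B'\ne B$. Exchange their $B'$-coordinates to obtain $x'$ and $y'$. The point $y'$ is in the side of $y$, so $p(y')\le N^{-3^{t+1}}$. Hence

$$N^{-2-2\cdot3^t}\le f(x)f(y)=f(x')f(y')\le N^{-3^{t+1}},$$

which is impossible. Finally, fresh entries are witnesses on distinct $B$-lines. Q.E.D.

## 4 Examples

Table 1 compares the two bounds. In its last three rows, (2) is exact once $k$ or $n$ is large. The last two rows also show that the answer can be far above $N/s$, the largest value that a count of dimensions could certify.

| Format | Bound (1) | Bound (2) |
|---|---|---|
| five binary variables | 16 | 10 |
| ten binary variables | 512 | 122 |
| $k$ binary variables, $k$ even | $2^{k-1}$ | $\lfloor(2^k+k2^{k/2})/(k+1)\rfloor$ |
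| $n,n,2,2,2$ with $n\ge5$ | $8n$ | $7n-5$ |
| $n,n,n,2$ | $2n^2$ | $\lfloor4n^3/(3n-1)\rfloor$ |

Table 1: Upper bounds on the cardinality of a latent variable.

The lemmas can also settle small formats. For five binary variables, list the ten points with exactly one or exactly four ones. A light partition has zero, one or two blocks of size two, and the list then has 10, 8 or 6 fresh entries respectively. In each case $r_\pi s_\pi+h_\pi\ge60=10s$. So the value 10 is attained.

## 5 Concluding remarks

Outside a finite set of formats, inequality (2) says everything that parsimony implies about the cardinality of a latent variable given the cardinalities of its neighbors.

Two questions remain. The constant $N_0$ produced by the proof is very large, and we have not decided whether any format is really an exception. Also, Theorem 2 concerns one latent variable at a time. It does not say that a model in which several latent variables satisfy (2) has parsimonious parameters.

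## Appendix: Proofs

**Proof of Theorem 1:** Let the parent of $Z$ be variable $i$. The conditional distributions of $Z$ and its children have $|Z|s-n_i$ parameters in total. Take a split $A|B$ attaining $U$, with $i\in A$.

As in [13], we use variables whose states are joint states of neighbors. If $A$ has at least two elements, let $Z_A$ be a new latent variable that records their joint state and is adjacent to each of them. If $A$ is a singleton, let $Z_A$ be its element. Define $Z_B$ likewise. Delete $Z$ and join $Z_A$ to $Z_B$.

The new subtree can represent every conditional distribution of the children of $Z$ given its parent. It has $N+h_A+h_B-n_i=U-n_i$ parameters. Parsimony therefore gives $|Z|s\le U$. Q.E.D.

### Preparation for Proposition 1

Put $L=\log_2N$, so that $k\le L$. From here until the end of the proof of Proposition 1, estimates are for sufficiently large $N$, and implicit constants are absolute. Write

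$$e_B=N_B-1-\sigma_B,\qquad \Delta=s_\pi-s=\sum_{B\in\pi}e_B,\qquad \kappa=s_\pi-\max_{B\in\pi}N_B.$$

The number $e_B$ counts the points of a $B$-line at Hamming distance at least two from a given point of that line. If $B$ has at least two elements, then $e_B\ge N_B/4$. The number of triples consisting of a partition, a block and a line is $e^{O(L\log L)}$.

We use two inequalities for a function $f$ of independent variables $X_1,\dots,X_T$.

- *McDiarmid's inequality* [7]. If changing one argument changes $f$ by at most $C$, then $\Pr(|f-Ef|\ge y)\le2\exp(-2y^2/(TC^2))$.
- *The Efron–Stein inequality* [3]. If each $f_t$ does not depend on $X_t$, then $\operatorname{Var}f\le\sum_tE(f-f_t)^2$.

Let $X_1,X_2,\dots$ be independent uniform draws from $\mathcal X$, regarded as a list with repetitions. A draw is *good* for $(\pi,B)$ if it is a witness and is $\pi_0$-fresh. Equivalently, it is fresh for the partition obtained from $\pi$ by breaking $B$ into singletons. Let $T_\pi=\lceil44(\ln L)N/s_\pi\rceil$. The next lemma adds a second-order term to the familiar random-order argument for independent sets [1].

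**Lemma 3** *Fix $\mathcal X'\subseteq\mathcal X$ with $\vartheta N$ points. With probability at least $1-1/N$, every light $\pi$ has a block $B$ such that at least*

$$\frac N{s_\pi}\Bigl[\vartheta\Bigl(1+\frac{\Delta\kappa}{2ks_\pi^2}\Bigr)-5L^{-22}\Bigr]$$

*of the $B$-lines contain a good draw $X_t\in\mathcal X'$ with $t\le T_\pi$.*

**Proof:** Choose $B$ with $e_B\ge\Delta/k$. Let $\kappa'=s_\pi-N_B\ge\kappa$ and $q=s_\pi/N$. We count two kinds of good draws.

The first kind are the $\pi$-fresh draws. Their expected number over all times is $1/q$.

A draw $X_t$ is of the second kind if three conditions hold. Its $\pi$-ball contains exactly one earlier draw $X_a$. This draw is on the $B$-line of $X_t$, at distance at least two from $X_t$. Finally, $X_a$ is not a witness. The side of such an $X_a$ is disjoint from the ball of $X_t$. So the expected number of these draws is

$$\sum_{a<t}\frac{e_B}N(1-q)^{t-1-a}\Bigl[(1-q)^{a-1}-\bigl(1-q-\tfrac{\kappa'}N\bigr)^{a-1}\Bigr]=\frac1q\cdot\frac{e_B\kappa'}{s_\pi(s_\pi+\kappa')}\ge\frac1q\cdot\frac{\Delta\kappa}{2ks_\pi^2}.$$

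No two counted draws lie on the same $B$-line. Each has at most one earlier draw in its ball, an event of probability at most $2(1-q/2)^{t-1}$. So the times $t>T_\pi$ contribute at most $4L^{-22}/q$ to the expectation. By translation symmetry, a fraction $\vartheta$ of the remaining expectation comes from $\mathcal X'$.

Deleting a draw removes at most one good point and creates at most $k$, one for each relevant line through it. So changing a draw changes the number of lines in the statement by at most $2(k+1)$. Since $1/q\ge\sqrt N/k$, McDiarmid's inequality bounds the probability of a deviation $L^{-22}/q$ by $\exp(-N^{1/3})$. A union bound over $\pi$ completes the proof. Q.E.D.

### Proof of Proposition 1

Note that $r\le N/n_1$. If $r\le n_1$, there are no light partitions, and Lemma 1 applies. This covers $n_1^2\ge N$, and in particular $k=2$. If $k=3$, list $r$ points with $x_1\equiv x_2+x_3\pmod{n_1}$. All are $\pi_0$-fresh, so Lemmas 1 and 2 apply. Assume from now on that $k\ge4$, $r>n_1$, and $N$ is large.

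Theorem 1.1 of [2] states the following. Let a group act irreducibly on $\mathbb C^N$ and preserve an irreducible affine cone of dimension $s$. If $r\le N/s-s$, then the closure of the set of sums of $r$ points of the cone has dimension $rs$.

Apply this to the cone of product tensors, in which the positive ones are Zariski dense. For $r\le N/s-s$, the positive mixtures of $r$ product distributions form a semialgebraic set of dimension $rs-1$. The finitely many models of size less than $rs$ cannot cover it. So we may also assume $r>N/s-s$. Together with $r>n_1$, this gives

$$\theta:=\frac{rn_1}N>\frac{n_1^2}{s(s+n_1)}. \tag{3}$$

There are four cases. In each we construct a table as required by Lemma 1.

#### Case 1: $n_1\ge L^{10}(s-n_1)$

Here $\theta\ge0.49$ and $rs\le\theta N(1+L^{-10})$. Let $\mathcal E$ be the set of points with $x_2+\dots+x_k$ even. Choose a union $\mathcal X'$ of $r$ of the $\{1\}$-lines that either contains $\mathcal E$ or is contained in it. List $\mathcal X'$ in order of first appearance among the draws. The table of this list has $r_{\pi_0}\le r$.

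Let $\pi$ be light, and let $B$ be a block with largest $N_B$.

If $N_B<L^4\kappa$, then $\kappa\ge s_\pi/(2L^4)$ and $\Delta\ge\kappa-(s-n_1)\ge\kappa/2$. Lemmas 2 and 3 give

$$r_\pi s_\pi\ge N\bigl[\theta(1+L^{-9}/16)-5L^{-22}\bigr]\ge rs.$$

Now let $N_B\ge L^4\kappa$. A point appears before its whole side with probability $1/(\kappa+1)$. Along a $B$-line these events are independent, since they concern the orders of disjoint sets. So a line with at least $N_B/10$ points in $\mathcal X'$ lacks a witness with probability at most $e^{-L^4/20}$. We may assume that this never happens.

If $B=\{1\}$, we obtain $r_\pi\ge r$. Otherwise, between one third and two thirds of each $B$-line lies in $\mathcal E$. If $\mathcal X'\supseteq\mathcal E$, then $r_\pi\ge N/N_B$. If $\mathcal X'\subseteq\mathcal E$, the fraction $\phi$ of $B$-lines with a witness satisfies $\theta\le2\phi/3+1/10$. Then $\phi\ge1.1\theta$, and $r_\pi s_\pi\ge\phi N\ge rs$. This completes Case 1.

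In the other cases $n_1<L^{10}(s-n_1)$. Hence

$$n_2\ge L^{-11}n_1,\qquad s\le Ln_1\le L^{12}n_2,\qquad n_1n_2\ge L^{-13}s^2. \tag{4}$$

#### Case 2: (4) holds and $n_4\cdots n_k\ge L^{120}$

Put $\varepsilon=L^{-44}$. Both sides of the split into odd and even indices have at least $n_2L^{60}$ configurations. So $U\le N(1+L^{-48})$.

Let $P=n_3\cdots n_k$. Then $N/s^2\ge PL^{-13}$, and $1.5^k\le3P^{0.6}$ because $P\ge2^{k-2}$. It follows that $r=(1+o(\varepsilon))N/s$. With $\nu_B=Ne_B/s^2$, it also follows that

$$\sum_{B:\,e_B>0}\frac1{\nu_B}\le\frac{4s^2}N\prod_i\Bigl(1+\frac1{n_i}\Bigr)\le12L^{-35}. \tag{5}$$

Let $S_0$ be the list of $\pi_0$-fresh draws among the first $T=T_{\pi_0}$. Its expected length is $(1-\varepsilon+o(\varepsilon))N/s$. By McDiarmid's inequality, $0\le r-|S_0|\le2\varepsilon N/s$ with probability at least $1-1/N$. We will append points to reach length $r$, which ensures $r_{\pi_0}\le r$. Appending points preserves witnesses.

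*Partitions with $\Delta>s/2$.* Let $B$ be a block with largest $N_B$. If $N_B<L^{20}\kappa$, Lemma 3 with $\mathcal X'=\mathcal X$ gives

$$r_\pi s_\pi\ge N(1+L^{-21}/12-5L^{-22})\ge rs.$$

Suppose $N_B\ge L^{20}\kappa$. Then $N_B\ge L^3s$. Indeed, if $B$ omits 1 or 2, then $\kappa\ge n_2-1$, and (4) applies. If it contains both, multiply $N_B\ge L^{-13}s^2$ by $N_B\ge L^{20}$.

Fix a $B$-line and consider the first $\lceil L^2N/N_B\rceil\le T$ draws. By Chernoff's bound, except with probability $e^{-\Omega(L^2)}$, at most $2L^2$ of them fall on the line and at most $2L^2\kappa$ fall in the sides of its points. While these bounds hold, they prevent at most $2L^2(s+\kappa)\le N_B/2$ points of the line from being good. The next draw is then a good point of the line with conditional probability at least $N_B/(2N)$.

So the line lacks a good draw with probability $e^{-\Omega(L^2)}$. With probability at least $1-1/N$, we therefore have $r_\pi\ge N/N_B$ for all these partitions.

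*Collisions.* For a set $S$, let $\ell_B(S)$ be $|S|$ minus the number of $B$-lines that meet $S$. Let $e_B>0$. The $\pi_0$-balls of two points at distance at least two cover at least $2s-2$ points. So both points are in $S_0$ with probability at most $2/((2s-2)s)$. Counting pairs gives $E\ell_B(S_0)\le0.55\nu_B$.

Deleting the draw $X_t$ changes $\ell_B(S_0)$ by at most $k+1$. For a change to occur, some draw in the $\pi_0$-ball of $X_t$, possibly $X_t$ itself, must have another draw on its $B$-line at distance at least two. This has probability at most

$$(1+Ts/N)\,Te_B/N\le L^2e_B/s.$$

The Efron–Stein inequality gives $\operatorname{Var}\ell_B(S_0)=O(L^5\nu_B)$. By Chebyshev's inequality and (5), we have $\ell_B(S_0)\le0.6\nu_B$ for all $B$, except with probability $O(L^{-30})$.

*Room for more points.* Call a point *available* if its $\pi_0$-ball misses the current list. Let $Y$ be the number of points of $S_0$ in a fixed $\pi_0$-ball. Since $Y\le k$ and $EY\le1$,

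$$\Pr(Y=0)=1-EY+E\max(Y-1,0)\ge E[Y(Y-1)]/k.$$

The ball contains at least $n_1n_2/2$ ordered pairs at distance two. Each pair lies in $S_0$ with probability at least $1/(50s^2)$. To see this, require that, among the first $\lfloor N/(4s)\rfloor$ draws, each of the two points occurs once and no other draw is in their balls.

By (4), the expected number of available points is at least $NL^{-14}/100$. So with probability at least $L^{-15}$ there are at least $2NL^{-15}$ of them. This exceeds the sum of the failure probabilities above. Fix $S_0$ with all the stated properties.

Now append uniformly random available points until the length is $r$. Each step makes at most $s$ points unavailable, so there are always at least $NL^{-15}$ choices. A step increases $\ell_B$ with conditional probability at most $re_BL^{15}/N$. The total increase is thus dominated by a binomial variable with mean $O(L^{-29}\nu_B)$. By Chebyshev's inequality and (5), some outcome $S$ has $\ell_B(S)\le0.65\nu_B$ for all $B$.

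*Partitions with $\Delta\le s/2$.* At least $r-\sum_{B\in\pi}\ell_B(S)$ entries of $S$ are $\pi$-fresh. Therefore

$$r_\pi s_\pi\ge rs\Bigl(1-\frac{2\Delta}{3s}\Bigr)\Bigl(1+\frac\Delta s\Bigr)\ge rs.$$

#### Case 3: (4) holds and $n_3\cdots n_k\le L^{-30}n_2$

Put $Q=n_3\cdots n_k$ and $\delta=L^{-29}$. Here $s\le3n_1$, so $r>n_2Q/12$ by (3). Regard $z=(x_3,\dots,x_k)$ as an element of $\Gamma=\prod_{i\ge3}\mathbb Z_{n_i}$.

Write $n_2=\beta Q+w$ with $Q\le w<2Q$. For $i=1,2$, reserve $w$ states of variable $i$, and divide the others as evenly as possible into $Q$ groups indexed by $\Gamma$. Each group has at least $\beta$ states, and its size is between $(1-\delta)n_i/Q$ and $n_i/Q$. Divide $r-wQ$ as evenly as possible into integers $t_{uv}$, for $u,v\in\Gamma$. Then

$$(1-\delta)r/Q^2\le t_{uv}\le\beta.$$

The table $p$ has two parts, and is zero elsewhere.

- If $x_1$ is in group $u$ and $x_2$ is in group $v$, put $p(x_1,x_2,u-v)=P_{uv}(x_1,x_2)$. Here $P_{uv}$ is a sum of $t_{uv}$ generic positive matrices of rank one.
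- Identify the reserved states with $\mathbb Z_w$, and fix an injection $g:\Gamma\to\mathbb Z_w$. Put generic positive masses at the $wQ$ points $(x_2+g(z),x_2,z)$.

Then $r_{\pi_0}\le r$. On the support of $p$, the pair $(x_1,x_2)$ determines $z$.

A light $\pi$ has distinct blocks $B_1=\{1\}\cup D_1$ and $B_2=\{2\}\cup D_2$, because $n_1n_2>\sqrt N$. Let $d_i=N_{D_i}$, and let $D_0$ consist of the remaining indices. A $\pi$-product supported within the support of $p$ uses only one value of $z_{D_0}$. So $r_\pi$ is at least the sum, over $z_{D_0}$, of the ranks of the matrices $p(x_{B_1},x_{B_2},z_{D_0})$.

The unreserved parts of these matrices are direct sums of *pieces*. A piece is obtained by fixing $u$ outside $D_1$ and $v$ outside $D_2$. It has $d_1$ groups of rows and $d_2$ groups of columns, with a matrix $P_{uv}$ at each intersection. Each $P_{uv}$ occurs in exactly one piece.

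Suppose we assign real numbers $0\le f_{uv}\le t_{uv}$ so that, within every piece, the sum along each group is at most the size of that group. Then the ranks of the pieces sum to at least $\sum f_{uv}$. Indeed, integrality of maximum flows gives an integer assignment with at least the same total. Partial permutation matrices realize it, and generic matrices have no smaller rank.

If $d_1=d_2=1$, take $f_{uv}=t_{uv}$. The reserved part contributes $wQ$, so $r_\pi\ge r$.

Otherwise $s_\pi\ge s+n_2-1\ge(1+L^{-12})s$. Choose $\{i,j\}=\{1,2\}$ with $N_{B_i}\ge N_{B_j}$. Write $B=B_i$, and let $A$ be its complement. A constant assignment gives

$$r_\pi\ge(1-\delta)\min(r,N/N_B). \tag{6}$$

This defeats $\pi$ if $N/N_B\ge(1-L^{-13})r$. Assume the opposite inequality.

If $d_j>1$ and $N_{B_j}\ge L^{-12}N_B$, then

$$s_\pi\ge N_B+\sigma_A+e_{B_j}\ge(1+L^{-12}/16)(N_B+\sigma_A).$$

So (6) gives $r_\pi s_\pi\ge N+h_A$, and $\pi$ is defeated.

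Finally, suppose that $d_j=1$ or $N_{B_j}<L^{-12}N_B$. In both situations $d_i\ge d_j$, by (4). Let $f_{uv}$ be the size of the corresponding group of variable $j$, divided by $d_i$. Then $f_{uv}\le N/(N_BQ^2)\le t_{uv}$, and every group of variable $j$ is filled exactly. The sum along a group of variable $i$ is at most $\beta$ if $d_j=1$, and at most $L^{-12}n_i/Q$ otherwise. So the assignment is valid.

In the reserved part, each index $x_{B_j}$ has $d_i$ nonzero entries, and each index $x_{B_i}$ has $d_j\le d_i$. By Hall's theorem, some matching covers all the indices $x_{B_j}$. Thus every matrix has rank $N_{B_j}$, and $r_\pi\ge N/N_B$.

#### Case 4: none of the previous cases holds

Now put $Q=n_4\cdots n_k$. We have $2\le Q<L^{120}$ and $n_3\ge L^{-161}n_1$. In this case $\tilde O$ and $\gtrsim$ suppress factors bounded by fixed powers of $L$.

Let $b=\lceil\sqrt{n_1}\rceil$ and $n=b^2$, and put $\tau_i=1-n_i/n$ for $i\le3$. Since $\tau_1\le2/b$, we can choose $\varepsilon\in\{b^{-1/2},b^{-1/6},b^{-1/18}\}$ such that no $\tau_i$ lies in $(\varepsilon,\varepsilon^{1/3})$. Then $\varepsilon$ is at most a fixed negative power of $N$.

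Put $\mu=r/(n_2n_3)$. The split that separates $\{2,3\}$ from the rest gives

$$\frac{\mu-1}{Q-1}\le\frac{n_1}s+\tilde O(\varepsilon),\qquad\text{and hence}\quad Q-\mu\gtrsim1. \tag{7}$$

*The list.* Call $z=(x_4,\dots,x_k)\in\prod_{i\ge4}\mathbb Z_{n_i}$ the *color* of a point. Divide the pairs $(x_2,x_3)$ into $b^2$ *cells* according to their residues modulo $b$. For each cell, make three independent choices:

- a uniformly random ordering $z_0=0,z_1,\dots,z_{Q-1}$ of the colors;
- shifts $g_0=0$ and $g_1,\dots,g_{Q-1}$, the latter being independent uniform multiples of $b$ in $\mathbb Z_n$;
- a uniform number $\xi\in(0,1)$.

Each pair of the cell gives, in *layer* $j$, the *main point* $(g_j-x_2-x_3\bmod n,\ x_2,\ x_3,\ z_j)$, with *time* $j+\xi$. Two main points that agree in two of their first three coordinates belong to the same cell and to different layers.

List the main points by time, breaking ties arbitrarily. Discard those with $x_1\ge n_1$. In every cell with a repeated shift, also discard all layers except layer 0. The expected number of discards is $\tilde O(n^2/b)$. By Markov's inequality, there are at most $\varepsilon n^2$ with probability $1-o(1)$.

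Fix a color $z^*\ne0$ and an integer $g^*\in[n/3,2n/3]$ not divisible by $b$. For each $i\le3$ with $\tau_i\le\varepsilon$, consider every pair of states of the other two of the first three variables. Solve $x_1+x_2+x_3\equiv0\pmod n$ for $x_i$. If the solution is at least $n_i$, add $g^*$ to it modulo $n$, which gives a valid state. With color $z^*$, this defines a *repair point*.

There are at most $3\varepsilon n^2$ repair points. Insert them directly after layer 0. All listed points have distinct triples $(x_1,x_2,x_3)$. Each repair point agrees in two of these coordinates with at most $3Q$ main points.

All but $\tilde O(\varepsilon n^2)$ of the $Qn_2n_3$ main points are listed and $\pi_0$-fresh. By (7) and Lemma 2, the table of the whole list has $r_{\pi_0}\ge r$. Adding one point raises $r_{\pi_0}$ by at most one. So some initial segment has $r_{\pi_0}=r$, and it has at least $r$ entries. Let $p$ be its table.

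*Three simple situations.* A light $\pi$ puts 1, 2 and 3 in distinct blocks $B_i=\{i\}\cup D_i$, since $n_2n_3>\sqrt N$. With $d_i=N_{D_i}$, we have

$$\Delta\ge\sum_{i\le3}(d_i-1)(n_i-1). \tag{8}$$

If all $d_i=1$, a $\pi$-product supported on the list uses only one color, so $r_\pi=r_{\pi_0}=r$. Assume that some $d_i>1$.

If $\mu\le1+n_3/(2s)$, use layer 0, whose listed points are all $\pi$-fresh. This gives $r_\pi\ge\min\{r,(1-\tilde O(\varepsilon))n_2n_3\}$, which suffices by (8). So assume $\mu>1+n_3/(2s)$. Then $\mu-1\gtrsim1$, and the segment contains the listed part of layer 0 and all repair points.

If $d_i=Q$ and $\tau_i\le\varepsilon$ for some $i$, then layer 0 and the repair points meet every $B_i$-line. All of them are witnesses for $(\pi,B_i)$, because among them the color determines $x_1+x_2+x_3$ modulo $n$. Hence $r_\pi\ge N/N_{B_i}$.

*The remaining partitions.* Fix a pair $(x_2,x_3)$ and consider its main point $x$ in layer $j$. Say that a layer $j'\ne j$ *conflicts* with $x$ if some $i\le3$ satisfies both of the following:

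- $z_{j'}-z_j$ vanishes outside $D_i$;
- $i=1$, or $(x_i+g_{j'}-g_j)\bmod n<n_i$.

If no earlier layer conflicts with $x$, then no earlier main point lies on any of its three $B_i$-lines.

The differences $z_{j'}-z_j$ form a uniformly random arrangement of the nonzero colors. The differences $g_{j'}-g_j$ are independent uniform multiples of $b$. So the number $Y$ of conflicting layers has a distribution that does not depend on $j$. Given $Y=a$, the conflicting layers form a uniformly random $a$-subset of the other layers. Also

$$EY=\sum_{i\le3}(d_i-1)(1-\tau_i)+\tilde O(1/b). \tag{9}$$

Either $\sum(d_i-1)\le Q-2$, or some $d_i=Q$ and $\tau_i\ge\varepsilon^{1/3}$. Therefore

$$\min(EY,\ Q-1-EY)\gtrsim\varepsilon^{1/3}. \tag{10}$$

Given $Y=a$, the probability that no earlier layer conflicts is

$$f_j=\prod_{t=1}^j\max\Bigl(0,\,1-\frac a{Q-t}\Bigr).$$

Write $\mu=J+\phi$, with $J$ an integer and $0\le\phi<1$. Count the main points of our pair that have time at most $\mu$ and no earlier conflict. Their expected number is $EG(Y)$, where $G(a)=\sum_{j<J}f_j+\phi f_J$.

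Put $\gamma=a/(Q-1)$ and $y=\gamma(\mu-1)$. The identity $(a+1)f_j=(Q-j)f_j-(Q-j-1)f_{j+1}$ telescopes. Using also $f_J\le(1-\gamma)^J$ and $Q-\mu-\phi a\le(Q-\mu)(1-\phi\gamma)$, we obtain

$$(a+1)G(a)=Q-(Q-\mu-\phi a)f_J\ge Q-(Q-\mu)(1-\gamma)e^{-y}.$$

For $\Phi(a)=\mu/(1+y)$, direct calculation gives

$$(a+1)\Phi(a)=Q-(Q-\mu)(1-\gamma)/(1+y).$$

Hence $G(a)\ge\Phi(a)$. Moreover, $G(a)-\Phi(a)\gtrsim1$ for integers $0<a<Q-1$, and $\Phi''\gtrsim1$ on $[0,Q-1]$.

If $\Pr(0<Y<Q-1)\ge1/2$, use the gap between $G$ and $\Phi$ together with Jensen's inequality. Otherwise (10) gives $\operatorname{Var}Y\gtrsim\varepsilon^{2/3}$, and we use the bound on $\Phi''$. In both situations,

$$EG(Y)-\Phi(EY)\gtrsim\varepsilon^{2/3}.$$

By (7), (8) and (9), $\Phi(EY)\ge\mu s/s_\pi-\tilde O(\varepsilon)$. Let $W_\pi$ be the sum of our counts over all pairs $(x_2,x_3)$. We have shown that

$$EW_\pi-rs/s_\pi\gtrsim\varepsilon^{2/3}n^2.$$

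The variable $W_\pi$ is a sum over $b^2$ independent cells, each contributing at most $Qb^2$. By Chebyshev's inequality, it is within $\varepsilon n^2$ of its mean except with probability $Q^2/b$. The same is true of the number of main points with time at most $\mu$, whose mean is $r$. There are at most $Q^2$ triples $(D_1,D_2,D_3)$, so we can fix an outcome for which all these estimates and the bound on discards hold.

For this outcome, all but $\tilde O(\varepsilon n^2)$ of the points counted by $W_\pi$ are listed, lie in the chosen segment, and have no repair point in their $\pi$-ball. These points are $\pi$-fresh. Lemma 2 gives

$$r_\pi\ge EW_\pi-\tilde O(\varepsilon n^2)\ge rs/s_\pi.$$

This completes the last case. Q.E.D.

### The remaining theorems

**Proof of Theorem 2:** Take the mixture given by Proposition 1. Represent it by a star whose center has $r$ states, rooted at any chosen observed variable. The star has size $rs\le U$, and no model for the same distribution is smaller. Q.E.D.

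**Proof of Theorem 3:** The construction in the proof of Theorem 1 represents every distribution on $\mathcal X$ with size $U$. This gives the upper bound. For equality, apply Proposition 1 with $r=\lceil U/s\rceil$, which is at least 2 because $U\ge N>s$. A smallest model for the resulting distribution is parsimonious and has size $U$. Q.E.D.

**Proof of Theorem 4:** If $N<N_0$, the answer is negative for $r>N$, and the other instances form a finite set. If $N\ge N_0$, Theorems 1 and 2 show that the answer is negative exactly when some split has $N+h_A+h_B<rs$. So the problem is in coNP.

Given integers $a_1,\dots,a_{2j}$ with sum zero and $j\ge3$, it is NP-complete to decide whether some $j$ of them sum to zero. This is the equal-cardinality version of PARTITION [5], after scaling and centering. Put

$$q=N_0\bigl(2j(1+\max_i|a_i|)\bigr)^{10j},\qquad H=2jq^{j+1}-2jq^j-\frac j2\Bigl(\sum_ia_i^2\Bigr)q^{j-1},$$

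and use the cardinalities $q+a_i$. A split with sides of unequal size has $h_A+h_B\ge q^{j+2}$. For a split with sides of equal size, expansion in powers of $q$ gives

$$\Bigl|\,h_A+h_B-H-(j+2)\Bigl(\sum_{i\in A}a_i\Bigr)^2q^{j-1}\Bigr|<\tfrac12q^{j-1}.$$

Let $r=\lceil(N+H+q^{j-1})/s\rceil$. Since $s<q^{j-1}$, we have $rs>U$ exactly when some $j$ of the $a_i$ sum to zero. All these numbers have polynomially many bits. By Theorems 1 and 2, the problem is coNP-hard. Q.E.D.

## References

[1] N. Alon and J. H. Spencer, The Probabilistic Method, 4th edition, Wiley (2016).

[2] A. T. Blomenhofer and A. Casarotti, Nondefectivity of invariant secant varieties, arXiv:2312.12335 (2023).

[3] S. Boucheron, G. Lugosi and P. Massart, Concentration Inequalities, Oxford University Press (2013), Section 3.1.

[4] S. Fiorini, V. Kaibel, K. Pashkovich and D. O. Theis, Combinatorial bounds on nonnegative rank and extended formulations, Discrete Mathematics 313 (2013) 67-83.

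[5] M. R. Garey and D. S. Johnson, Computers and Intractability, Freeman (1979), Problem SP12.

[6] J. Jovcheva, T. Seynnaeve and N. Vannieuwenhoven, Minimality of tree tensor network ranks, arXiv:2509.09463 (2025).

[7] C. McDiarmid, On the method of bounded differences, In Surveys in Combinatorics, Cambridge University Press (1989) 148-188.

[8] G. Montúfar, Mixture decompositions of exponential families using a decomposition of their sample spaces, Kybernetika 49 (2013) 23-39.

[9] G. Montúfar and J. Morton, When does a mixture of products contain a product of mixtures?, SIAM Journal on Discrete Mathematics 29 (2015) 321-347.

[10] T. Sumi, M. Miyazaki and T. Sakata, Maximal and typical nonnegative ranks of nonnegative tensors, arXiv:1801.04086 (2018).

[11] Y. Wang, N. L. Zhang and T. Chen, Latent tree models and approximate inference in Bayesian networks, Journal of Artificial Intelligence Research 32 (2008) 879-900.

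[12] N. L. Zhang, Hierarchical latent class models for cluster analysis, Journal of Machine Learning Research 5 (2004) 697-723.

[13] N. L. Zhang, T. D. Nielsen and F. V. Jensen, Latent variable discovery in classification models, Artificial Intelligence in Medicine 30 (2004) 283-299.

[14] P. Zwiernik, Latent tree models, arXiv:1708.00847 (2017), Section 1.3.
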